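# Qualification-free sequential formulas for differential stability characterize reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without any qualification condition, the ε-subgradients of the optimal value function of a convex problem in Banach spaces are weak\* limits of nets built from approximate multipliers. In reflexive spaces, sequences are enough. This paper determines what sequences can achieve in the other spaces. We show that only in reflexive spaces does the limiting sum rule hold with sequences, with bounded residuals, or along an analytic filter. Iterated limits then give a hierarchy of sufficient conditions indexed by the countable ordinals. For Borel families of problems in separable Banach spaces, we prove that this hierarchy is complete: every sufficient condition for the subgradient inequality that asks for sequences satisfying Borel relations with the data is subsumed by one level. Necessary and sufficient conditions of this kind exist for all such families if and only if the spaces are reflexive. For finite value functions of a finite-dimensional parameter and any separable nonreflexive decision space, we describe exactly which chains of sets of subgradients the levels can produce. One sequential limit suffices when the decision space is reflexive, the parameter space is separable and the domain of the value function has interior points.

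**Keywords** Differential stability · ε-subdifferential · Optimal value function · Limiting calculus rule · Sequential optimality condition · Reflexivity · Weak\* derived set · Analytic set

**Mathematics Subject Classification (2020)** 49J53 · 90C31 · 90C25 · 46B10 · 03E15

## 1 Introduction

The *differential stability* of a parametric optimization problem is described by the subgradients of its optimal value function, and the main task is to express them through the data. For convex problems, exact formulas are available under qualification conditions [3], even when there are no solutions [2, 18].

Qualification conditions can be traded for a passage to the limit. This idea comes from the calculus of ε-subdifferentials [11] and from Thibault's sequential calculus [22]. It has produced many optimality conditions for convex programs [8, 10, 13], and it has a smooth counterpart in the asymptotic Karush–Kuhn–Tucker conditions [4, 6]. An and Gutiérrez [1] applied it to differential stability. They described the ε-subgradients of the optimal value function in arbitrary Banach spaces, assuming neither a qualification condition nor the existence of solutions.

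Their formula uses weak\* convergent nets, which may be unbounded. They observe that sequences suffice in reflexive spaces [1, Remark 2]. The distinction matters because approximation methods produce sequences, while many problems are posed in spaces such as $L^1$, $c_0$ or $C[0,1]$. We ask whether such problems admit a sequential formula, either the known one or one of any other form.

There are three main results. They involve the hierarchy of conditions obtained by iterating the sequential limit a countable ordinal number of times.

- In separable spaces, every sufficient sequential condition for a Borel family of problems is subsumed by one level of the hierarchy (Theorem 5). A sequential condition is any condition that asks for sequences satisfying Borel relations with the data.
- In separable spaces, necessary and sufficient sequential conditions exist for all Borel families exactly when the spaces are reflexive (Theorem 6). The obstruction already appears for a linear objective and one smooth convex constraint (Corollary 1).
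- For a finite value function on $\mathbb R^d$ and any separable nonreflexive decision space, the subgradients obtained at the successive levels can form any chain that meets three elementary requirements (Theorem 4).

The closest earlier work concerns weak\* derived sets, which go back to Banach [5]. Ostrovskii [19] proved that the dual of every nonreflexive space contains a convex set whose weak\* closure is not reached by bounded nets. Silber [21] and Ostrovskii [20] found convex sets that need more iterations, and [20] covers every countable successor ordinal. These results already suggest that a single limit cannot suffice. Our vectors (3) are modelled on those of [20], and Lemma 5 is a short form of the compactness argument in [20, Sect. 5.2]. Those theorems do not cover prescribed chains, limit ordinals, filters, or conditions of arbitrary form.

We also borrow from descriptive set theory. The use of non-Borel sets to rule out characterizations, and of boundedness for ranks defined by weak\* sequential closures, comes from the theory of sets of uniqueness [17]. Kaufman [15] linked nonreflexivity with non-Borel sets of norm-attaining functionals. Our filter argument uses the principle that limits along an analytic filter have bounded Borel class [9].

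The paper is organized as follows. Section 2 fixes the notation and presents the construction behind the counterexamples. Section 3 gives an exact criterion for bounded residuals in the limiting sum rule and a characterization of reflexivity. Section 4 studies the hierarchy for optimal value functions. Section 5 deals with sequential formulas of arbitrary form, and Section 6 draws the conclusions.

## 2 Preliminaries and Mathematical Tools

All Banach spaces are real, and $\mathbb N=\{1,2,\dots\}$. We write $B$ for the closed unit ball of the dual space at hand, $\mathrm{cl}_{w^*}$ for the weak\* closure and $\delta_C$ for the indicator function of $C$. The proper lower semicontinuous convex functions on $X$ form the set $\Gamma_0(X)$, and $f^*$ is the conjugate of $f$. If $f(x_0)$ is finite and $\varepsilon\ge0$, then
$$x^*\in\partial_\varepsilon f(x_0)\iff (x^*,\langle x^*,x_0\rangle-f(x_0)+\varepsilon)\in\operatorname{epi}f^*.$$
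For $f_1,f_2\in\Gamma_0(X)$ with intersecting domains, put $\mathcal A(f_1,f_2):=\operatorname{epi}f_1^*+\operatorname{epi}f_2^*$. The biconjugate theorem [23, Sect. 2.3] gives
$$\operatorname{epi}(f_1+f_2)^*=\mathrm{cl}_{w^*}\mathcal A(f_1,f_2).\tag{1}$$

**Definition 1** The *weak\* derived sets* of $A\subset X^*$ are
$$A^{(0)}:=A,\qquad A^{(\alpha+1)}:=\bigcup_{k\in\mathbb N}\mathrm{cl}_{w^*}(A^{(\alpha)}\cap kB),\qquad A^{(\lambda)}:=\bigcup_{\alpha<\lambda}A^{(\alpha)},$$
where $\lambda$ is a limit ordinal.

These sets are convex if $A$ is. When $X$ is separable, $A^{(\alpha+1)}$ consists of the weak\* limits of sequences in $A^{(\alpha)}$, and a convex set reaches its weak\* closure at a countable stage (see [5, 20]). If $\rho:X^*\to M^*$ is the restriction to a closed subspace $M$, then by [20, Lemma 3.1]
$$(\rho^{-1}A)^{(\alpha)}=\rho^{-1}(A^{(\alpha)}),\qquad A\subset M^*.\tag{2}$$

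The dual of a separable space, with its weak\* Borel sets, is a standard Borel space. A subset of a standard Borel space is *analytic* if it is the projection of a Borel subset of a product of such spaces. Analytic sets are stable under countable unions and intersections, Borel preimages and projections. We use the following facts from [16, Sects. 14, 22, 27, 18 and 31], in that order.

- (D1) Two disjoint analytic sets can be separated by a Borel set.
- (D2) For each countable $\beta$, the Cantor space has a Borel subset that is not of class $\Sigma^0_\beta$.
- (D3) In the compact metrizable space of trees on $\mathbb N$, the trees without infinite branches form a set that is not analytic.
- (D4) If a Borel set has compact sections in a Polish factor, its projection along that factor is Borel.
- (D5) An analytic well-founded relation has countable rank.

In the rest of this section, $Z$ is a nonreflexive Banach space and $M\ne Z$ is a separable nonreflexive closed subspace. Such a subspace exists by the Eberlein–Šmulian theorem. When $Z$ is separable, we take a closed hyperplane. The first lemma is a version of James's criterion [12].

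**Lemma 1** *There exist $\xi\in M^{**}$ with $\|\xi\|\le1$, vectors $u_k\in M$ with $\|u_k\|\le1$, and a bounded weak\* null sequence $(z_i)$ in $M^*$ such that $\langle\xi,z_i\rangle=1$ for all $i$, $\langle z_i,u_k\rangle=1$ for $i\le k$, and $\langle z_i,u_k\rangle=0$ for $i>k$.*

*Proof* Take $\xi\in M^{**}\setminus M$ with $\|\xi\|<1$ and a dense sequence $(y_k)$ in $M$. At step $i$, let $N$ be the span of $\{u_k,y_k\mid k<i\}$. The norm of $\xi$ on $N^\perp$ is $\operatorname{dist}(\xi,N)\ge\operatorname{dist}(\xi,M)$. Hence some $z_i\in N^\perp$ satisfies $\langle\xi,z_i\rangle=1$ and $\|z_i\|\le2/\operatorname{dist}(\xi,M)$. Helly's lemma provides $u_i$ in the unit ball of $M$ that agrees with $\xi$ on $z_1,\dots,z_i$. □

A *forest* is a countable set $F$ in which every node $t$ other than the *roots* has a *parent* $t^-$, and repeated passage to the parent always ends at a root. A *tree* has one root, and a *leaf* is a node without children. The set $F_t$ consists of $t$ and its descendants. A *branch* is an infinite sequence that starts at a root and always moves to a child.

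Given a forest, fix an injection $j:F\to\mathbb N$ and define $a_t\in M^*$ by
$$a_t:=0\ \text{ if $t$ is a root},\qquad a_t:=a_{t^-}+j(t^-)z_{j(t)}\ \text{ otherwise}.\tag{3}$$
For a finite nonnegative measure $\theta$ on $F$, put
$$c(\theta):=\sum_s j(s^-)\theta(F_s),\qquad a(\theta):=\sum_{t\in F}\theta(t)a_t=\sum_s j(s^-)\theta(F_s)z_{j(s)}.$$
Here $s$ runs over the nodes that are not roots, and $a(\theta)$ is defined when $c(\theta)<\infty$.

**Lemma 2** *The following assertions hold.*

(i) *If $c(\theta)<\infty$, then $c(\theta)=\langle\xi,a(\theta)\rangle\le\|a(\theta)\|$.*

(ii) *If $t_1,t_2,\dots$ are distinct children of $t$, then $a_{t_k}\to a_t$ weak\*.*

(iii) *Suppose that $L\subset F$ meets every branch and that each node outside $L$ has infinitely many children. Then $\sup_{t\in L}\langle a_t,y\rangle\ge0$ for all $y\in M$.*

(iv) *Suppose that $E\subset F$ contains no root and only finitely many children of each node. Then some $y\in M$ satisfies $\langle a_t,y\rangle\ge0$ for all $t\in F$, and $\langle a_t,y\rangle\ge1$ for all $t\in\bigcup_{s\in E}F_s$.*

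*Proof* Assertions (i) and (ii) follow from Lemma 1.

(iii) Suppose that the supremum is smaller than $-\delta<0$. A node with $\langle a_t,y\rangle>-\delta$ lies outside $L$, so by (ii) it has a child with the same property. Starting at a root, we obtain a branch that misses $L$, a contradiction.

(iv) Put $w_{j(s)}:=1/j(s^-)$ for $s\in E$, and $w_i:=0$ for the other indices. The hypothesis implies $w_i\to0$. Let $\bar w_k:=\sup_{i\ge k}w_i$ and $y:=\sum_k(\bar w_k-\bar w_{k+1})u_k$. Then $\langle z_i,y\rangle=\bar w_i\ge w_i$, and (3) gives the result. □

To turn these vectors into convex functions, fix $e\in Z$ and $e^*\in M^\perp$ with $\langle e^*,e\rangle=1$. Extend $a_t$ to $\tilde a_t\in Z^*$ with $\langle\tilde a_t,e\rangle=0$, and put
$$\hat a_t:=\tilde a_t+j(t)(1+\|\tilde a_t\|)e^*,\qquad f_L(y):=\sup_{t\in L}\langle\hat a_t,y\rangle\quad(L\subset F,\ y\in Z).\tag{4}$$
If $\langle e^*,y\rangle<0$, all but finitely many terms of this supremum are negative, so $f_L(y)<+\infty$.

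**Lemma 3** *Let $d\ge0$ and $\emptyset\ne L\subset F$. Let $K_t$, $t\in L$, be uniformly bounded nonempty compact convex subsets of $\mathbb R^d$, and let $D\subset\mathbb R^d\times Z^*$ be the weak\* closed convex hull of $\bigcup_{t\in L}K_t\times\{\hat a_t\}$. For each $(x^*,y^*)\in D$ there are a probability $\theta$ on $L$ with $c(\theta)<\infty$ and points $p_t\in K_t$ such that*
$$x^*=\sum_t\theta(t)p_t,\qquad y^*|_M=a(\theta).$$

*Proof* Write $(x^*,y^*)$ as the limit of a net of finite convex combinations $\sum_t\theta_\nu(t)(p_{t,\nu},\hat a_t)$. Evaluating at $e$, we see that $\sum_t\theta_\nu(t)j(t)(1+\|\tilde a_t\|)$ is eventually bounded by a constant $Q$. Thus, eventually,
$$\sum_{j(t)>J}\theta_\nu(t)(1+\|a_t\|)\le Q/J\qquad\text{for all }J.$$
Pass to a subnet along which $\theta_\nu(t)$ and $p_{t,\nu}$ converge for every $t$. The estimate allows us to take limits term by term. It also shows that the limit $\theta$ is a probability with $c(\theta)\le\sum_t\theta(t)\|a_t\|<\infty$. □

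## 3 Sequential Sum Rules for the Approximate Subdifferential

Let $X$ be a Banach space, $f_1,f_2\in\Gamma_0(X)$, $x_0\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ and $\varepsilon\ge0$. Write $\mathcal A=\mathcal A(f_1,f_2)$.

**Definition 2** A *limiting representation* of $x^*\in X^*$ consists of numbers $\varepsilon_1,\varepsilon_2\ge0$ with sum $\varepsilon$ and nets $x^*_{i,\nu}\in\partial_{\varepsilon_i}f_i(x_{i,\nu})$ such that
$$\|x_{i,\nu}-x_0\|\to0,\qquad f_i(x_{i,\nu})-\langle x^*_{i,\nu},x_{i,\nu}-x_0\rangle\to f_i(x_0),\qquad i=1,2,$$
and the *residuals* $x^*_{1,\nu}+x^*_{2,\nu}-x^*$ converge weak\* to $0$.

The limiting sum rule [1, Theorem 2] says that $x^*\in\partial_\varepsilon(f_1+f_2)(x_0)$ exactly when $x^*$ has a limiting representation (see also [10, 22]). Its proof yields the following more precise statement.

**Lemma 4** *Let $\tau:=\langle x^*,x_0\rangle-f_1(x_0)-f_2(x_0)+\varepsilon$.*

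(i) *Given a limiting representation of $x^*$, there are numbers $\tau_\nu\to\tau$ with $(x^*_{1,\nu}+x^*_{2,\nu},\tau_\nu)\in\mathcal A$.*

(ii) *Let $(s^*_\nu,\tau_\nu)\in\mathcal A$ converge weak\* to $(x^*,\tau)$. Along a subnet, $x^*$ has a limiting representation with $\|x^*_{1,\nu}+x^*_{2,\nu}-s_\nu^*\|\to0$. If the net is a sequence, a subsequence suffices.*

*Proof* (i) Take $\tau_\nu:=\sum_i(\langle x^*_{i,\nu},x_{i,\nu}\rangle-f_i(x_{i,\nu})+\varepsilon_i)$.

(ii) Write $(s_\nu^*,\tau_\nu)$ as the sum of points $(u^*_{i,\nu},\tau_{i,\nu})\in\operatorname{epi}f_i^*$. The numbers $\varepsilon_{i,\nu}:=\tau_{i,\nu}+f_i(x_0)-\langle u^*_{i,\nu},x_0\rangle$ are nonnegative, their sum tends to $\varepsilon$, and $u^*_{i,\nu}\in\partial_{\varepsilon_{i,\nu}}f_i(x_0)$. We may assume that $\varepsilon_{i,\nu}\to\varepsilon_i$. Put $\eta:=|\varepsilon_{i,\nu}-\varepsilon_i|$. The Brøndsted–Rockafellar theorem, in the form of [10, Proposition 2], gives $x^*_{i,\nu}\in\partial_{\varepsilon_i}f_i(x_{i,\nu})$ with
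$$\|x_{i,\nu}-x_0\|\le\sqrt\eta,\qquad\|x^*_{i,\nu}-u^*_{i,\nu}\|\le\sqrt\eta,$$
and $|f_i(x_{i,\nu})-\langle x^*_{i,\nu},x_{i,\nu}-x_0\rangle-f_i(x_0)|\le2\eta$. □

The next result determines how small the residuals can be. The case $R=0$ is the familiar condition on decoupled infima (see [7, 14]).

**Theorem 1** *For $(x^*,\tau)\in X^*\times\mathbb R$ and $R\ge0$, the following are equivalent.*

(i) *$(x^*,\tau)$ is the weak\* limit of a net $(s_\nu^*,\tau_\nu)$ in $\mathcal A$ with $\limsup_\nu\|s_\nu^*-x^*\|\le R$.*

(ii) *For all $u\in X$ and all bounded sequences $(v_k),(v_k')$ in $X$ with $\|v_k-v_k'\|\to0$,*
$$\liminf_k\big[f_1(v_k)+f_2(v_k')-\langle x^*,v_k\rangle+R\|v_k-u\|\big]\ge-\tau.$$

*If $R=0$ or $X$ is separable, the net in (i) can be chosen to be a sequence.*

*Proof* Replacing $f_1$ by $f_1-x^*$, we assume that $x^*=0$.

Suppose (i). For each $\nu$ there is $u_\nu^*\in X^*$ such that
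$$f_1(v)+f_2(v')\ge\langle s_\nu^*,v\rangle+\langle u_\nu^*,v'-v\rangle-\tau_\nu\qquad\text{for all }v,v'.$$
So the lower limit in (ii) is at least $\langle s_\nu^*,u\rangle-\tau_\nu-(\|s_\nu^*\|-R)_+\sup_k\|v_k-u\|$, which tends to $-\tau$.

Suppose (ii). Fix $R'>R$ and $u\in X$, and put $\Phi(v,v'):=f_1(v)+f_2(v')+R'\|v-u\|$. We claim that $\liminf\Phi(v_k,v_k')\ge-\tau$ whenever $\|v_k-v'_k\|\to0$.

Otherwise, by (ii), there is a subsequence along which $\Phi(v_k,v_k')$ is bounded above and $\|v_k\|\to\infty$. Given $l>0$, define
$$(w_k,w_k'):=(x_0,x_0)+\frac{l}{\|v_k-x_0\|}\,(v_k-x_0,\,v_k'-x_0).$$
Convexity gives $\limsup\Phi(w_k,w_k')\le\Phi(x_0,x_0)$. On the other hand, (ii) gives
$$\liminf\Phi(w_k,w_k')\ge-\tau+(R'-R)(l-\|u-x_0\|).$$
These inequalities are incompatible for large $l$, which proves the claim.

Hence the lower semicontinuous hull of the convex function $w\mapsto\inf_v\Phi(v,v+w)$ is finite and at least $-\tau$ at $0$. For each $\delta>0$ there is therefore $w^*\in X^*$ with $\Phi(v,v')\ge-\tau-\delta+\langle w^*,v'-v\rangle$ for all $v,v'$. Equivalently,
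$$f_1(v)+\langle w^*,v\rangle+R'\|v-u\|\ge f_2^*(w^*)-\tau-\delta\qquad\text{for all }v.$$
By the sandwich theorem, the term $R'\|v-u\|$ can be replaced by $-\langle s^*,v-u\rangle$ for some $s^*\in R'B$. Thus
$$(s^*,\langle s^*,u\rangle+\tau+\delta)\in\mathcal A':=\mathcal A\cap(R'B\times\mathbb R).$$

By (1), $\mathrm{cl}_{w^*}\mathcal A'$ is the epigraph of a proper weak\* lower semicontinuous convex function $h$. We have shown that $h^*(u)\ge-\tau$ for every $u\in X$, so $h(0)\le\tau$. Therefore $(0,\tau)\in\mathrm{cl}_{w^*}\mathcal A'$ for every $R'>R$, which is (i).

The last assertion is clear for $R=0$. For separable $X$ it follows from the weak\* metrizability of bounded sets. □

**Remark 1** Let $X$ be separable. By Lemma 4 and the Banach–Steinhaus theorem, $x^*$ has a limiting representation by sequences exactly when (ii) holds for some $R$. This means that a bounded, asymptotically feasible sequence may violate the subgradient inequality, but only by a fixed multiple of its asymptotic radius $\inf_u\limsup_k\|v_k-u\|$.

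We now identify the spaces in which sequences always work. We also allow convergence along a filter on $\mathbb N$ that is analytic as a subset of the Cantor space. Statistical convergence is one example.

**Theorem 2** *Fix $\varepsilon\ge0$. The following are equivalent, where (ii)–(iv) are required for all $f_1,f_2,x_0$ and all $x^*\in\partial_\varepsilon(f_1+f_2)(x_0)$.*

(i) *$X$ is reflexive.*

(ii) *$x^*$ has a limiting representation by sequences.*

(iii) *$x^*$ has a limiting representation with bounded residuals.*

(iv) *For some analytic filter $\mathfrak F$, independent of the data, $x^*$ is the weak\* limit along $\mathfrak F$ of a sequence in $\operatorname{dom}f_1^*+\operatorname{dom}f_2^*$.*

*Proof* If $X$ is reflexive, the closure in (1) is a norm closure, and Lemma 4 gives (ii). This implication is the known one [10, 22]. Assertion (ii) implies (iii) by the Banach–Steinhaus theorem, and it implies (iv) with the cofinite filter.

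Let $X$ be nonreflexive, and use Section 2 with $Z=X$. Fix an analytic filter $\mathfrak F$. By (D1), there is a set $\mathcal B$ of some class $\Sigma^0_\beta$ that contains every member of $\mathfrak F$ and no complement of a member. By (D2), the Cantor space has a Borel subset $P$ that is not of class $\Sigma^0_{\beta+1}$.

There are a tree $F$ without branches and subsets $P_t$, $t\in F$, of the Cantor space such that:

- the set at the root is $P$, and the sets at the leaves are clopen;
- each node $t$ that is not a leaf has infinitely many children $t_k$, and $1_{P_{t_k}}\to1_{P_t}$ pointwise.

Indeed, the sets that admit such a tree include the clopen sets and are stable under pointwise limits of sequences. By the monotone class theorem, they include all Borel sets.

Let $L$ be the set of leaves, $f_1:=f_L$ and $f_2:=\delta_M$. By Lemma 2(iii), $0\in\partial_\varepsilon(f_1+f_2)(0)$. We claim that no sequence in $\operatorname{dom}f_1^*+\operatorname{dom}f_2^*$ converges to $0$ along $\mathfrak F$ pointwise on $M$.

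Suppose that one does. Since $\operatorname{dom}f_2^*=M^\perp$, Lemma 3 with $d=0$ shows that its restrictions to $M$ have the form $a(\theta_k)$, with probabilities $\theta_k$ on $L$. The functions $h_k:=\sum_t\theta_k(t)1_{P_t}$ are continuous. Given a point $\zeta$ of the Cantor space, apply Lemma 2(iv) to
$$E:=\{s\mid 1_{P_s}(\zeta)\ne1_{P_{s^-}}(\zeta)\}.$$
Every leaf $t$ with $1_{P_t}(\zeta)\ne1_P(\zeta)$ belongs to $F_s$ for some $s\in E$. The resulting vector $y\in M$ therefore satisfies
$$|h_k(\zeta)-1_P(\zeta)|\le\langle a(\theta_k),y\rangle\qquad\text{for all }k.$$

So $h_k(\zeta)\to1_P(\zeta)$ along $\mathfrak F$. With $N(\zeta):=\{k\mid h_k(\zeta)>1/2\}$, this gives $P=N^{-1}(\mathcal B)$. Preimages of open sets under $N$ are $F_\sigma$, so $P$ is of class $\Sigma^0_{\beta+1}$. This contradiction proves the claim.

Thus (iv) fails. The claim for the cofinite filter shows that (iii) fails too, because bounded subsets of $M^*$ are weak\* metrizable. □

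The failure of (iii) can be checked by hand in a classical space.

**Example 1** On $c_0\times\mathbb R$, let
$$f_1(y,r):=\sup_{i<n}(y_i+iy_n+nr),\qquad f_2:=\delta_{\{r=0\}}.$$
Letting $n\to\infty$ and then $i\to\infty$, we get $f_1(y,0)\ge0$. Hence $0\in\partial(f_1+f_2)(0)$.

For $k<l$, each linear form in the supremum is at least $1$ at the point $(1_{[1,k]}+k^{-1}1_{[1,l]},\,1/l)$. The same is then true of every $(y^*,r^*)\in\operatorname{dom}f_1^*$. Letting $l\to\infty$, we obtain
$$y_1^*+\dots+y_k^*+\|y^*\|/k\ge1\qquad\text{for all }k.$$
No bounded net of such $y^*$ converges weak\* to $0$, and the subgradients of $f_2$ do not affect this component.

## 4 Differential Stability through Iterated Limits

Let $X$ and $Y$ be Banach spaces. A *problem* is a pair $(\varphi,G)$, where $\varphi\in\Gamma_0(X\times Y)$ and $G:X\rightrightarrows Y$ has a closed convex graph that meets $\operatorname{dom}\varphi$. Its optimal value function is
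$$\mu(x):=\inf\{\varphi(x,y)\mid y\in G(x)\}.$$
From now on, $\mathcal A:=\mathcal A(\varphi,\delta_{\operatorname{gph}G})$. By (1),
$$\mu(x)\ge\langle x^*,x\rangle-\tau\ \ \text{for all }x\in X\iff(x^*,0,\tau)\in\mathrm{cl}_{w^*}\mathcal A.\tag{5}$$

**Definition 3** Let $\mu(\bar x)$ be finite. The set of *ε-subgradients of level $\alpha$* is
$$\partial^\alpha_\varepsilon\mu(\bar x):=\{x^*\in X^*\mid(x^*,0,\langle x^*,\bar x\rangle-\mu(\bar x)+\varepsilon)\in\mathcal A^{(\alpha)}\}.$$

**Remark 2** These sets increase with $\alpha$ and lie in $\partial_\varepsilon\mu(\bar x)$. Level $0$ corresponds to exact multipliers. If $X$ and $Y$ are separable, some countable level equals $\partial_\varepsilon\mu(\bar x)$.

Level $1$ corresponds to the sequential version of [1, Theorem 4]. For each $\eta>0$, that theorem gives a limiting representation of $(x^*,0)$, with error $\varepsilon+\eta$, at a point $(\bar x,\bar y_\eta)$ with $\bar y_\eta$ an $\eta$-solution. In separable spaces, Lemma 4 shows that these representations can use sequences when $x^*\in\partial^1_\varepsilon\mu(\bar x)$. Conversely, in any Banach spaces, they can use sequences only if $x^*\in\partial^1_{\varepsilon+\eta}\mu(\bar x)$ for all $\eta>0$.

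Our first result shows that a nonreflexive parameter space is often harmless.

**Theorem 3** *Suppose that $Y$ is reflexive and $\operatorname{dom}\mu$ has nonempty interior. Then $\partial_\varepsilon\mu(\bar x)=\partial_\varepsilon^1\mu(\bar x)$ for all $\varepsilon\ge0$ and all $\bar x$ at which $\mu$ is finite.*

*Proof* The sets
$$C_k:=\{x\mid\varphi(x,y)\le k\text{ for some }y\in G(x)\text{ with }\|y\|\le k\}$$
are closed, because the balls of $Y$ are weakly compact. Their union is $\operatorname{dom}\mu$. By Baire's theorem, some $C_k$ contains a ball with centre $x_1$ and radius $\delta>0$. Hence
$$\langle s^*,x_1\rangle+\delta\|s^*\|\le\tau+k+k\|y^*\|\qquad\text{for all }(s^*,y^*,\tau)\in\mathcal A.\tag{6}$$

Give $X^*$ its weak\* topology and $Y^*$ its norm topology. The dual of $X^*\times Y^*\times\mathbb R$ is then $X\times Y\times\mathbb R$, so the closure of the convex set $\mathcal A$ is $\mathrm{cl}_{w^*}\mathcal A$. By (6), a net in $\mathcal A$ that converges in this topology is eventually bounded. Thus $\mathrm{cl}_{w^*}\mathcal A=\mathcal A^{(1)}$. □

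**Remark 3** Neither hypothesis can be dropped. Take $f_1$ and $M$ from the proof of Theorem 2, for the cofinite filter. If $Y$ is nonreflexive, put $\varphi(x,y):=f_1(y)$ and $G\equiv M$. If $X$ is nonreflexive, put $\varphi(x,y):=f_1(x)$ and $\operatorname{gph}G:=M\times Y$. In both cases $0\in\partial\mu(0)$, while $0\notin\partial^1_\varepsilon\mu(0)$ for every $\varepsilon$. So [1, Theorem 4] holds with sequences for all problems exactly when $X$ and $Y$ are both reflexive.

To study the higher levels, we construct *labelled trees* whose labels $b(t)$ are zero or countable successor ordinals. A tree with root label $0$ is a single node. For the root label $\gamma+1$, choose a nondecreasing sequence of non-limit ordinals $\gamma_k$ with supremum $\gamma$, constant if $\gamma$ is not a limit. Then attach trees with root labels $\gamma_k$ as the children of a new root. The leaves are the nodes with label $0$, and the following property holds:

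(∗) A node with label $\gamma+1$ has infinitely many children, all with label at most $\gamma$. For each $\alpha<\gamma$, only finitely many of them have label at most $\alpha$.

A *labelled forest* is a countable disjoint union of labelled trees.

**Lemma 5** *Let $\theta_k$ be measures of mass at most $1$ on a labelled forest. Suppose that they vanish on the roots, are concentrated on $\{b\le\alpha\}$, and satisfy $\sup_kc(\theta_k)<\infty$. Then there is a measure $\theta$ concentrated on $\{b\le\alpha+1\}$, with $c(\theta)<\infty$, such that along a subsequence*
$$\sum_{r\text{ root}}|\theta_k(F_r)-\theta(F_r)|\to0\qquad\text{and}\qquad a(\theta_k)\xrightarrow{w^*}a(\theta).$$

*Proof* Let $\pi_k(t)$ be the $\theta_k$-mass of the children of $t$. Then $\sum_tj(t)\pi_k(t)\le c(\theta_k)$. Along a subsequence we therefore have $\pi_k\to\pi$ in $\ell_1(F)$ and $\theta_k\to\theta'$ pointwise. By Fatou's lemma,
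$$\theta''(t):=\pi(t)-\sum_{s^-=t}\theta'(s)\ge0.$$
If $b(t)>\alpha+1$, then by (∗) the measures $\theta_k$ charge only a fixed finite set of children of $t$, so $\theta''(t)=0$. Hence $\theta:=\theta'+\theta''$ is concentrated on $\{b\le\alpha+1\}$.

For every node $s$,
$$\theta_k(F_s)=\theta_k(s)+\pi_k(F_s)\to\theta'(s)+\pi(F_s)=\theta(F_s).$$
For a root $r$ we have $\theta_k(F_r)=\pi_k(F_r)$, which gives the first limit. The coefficients $j(s^-)\theta_k(F_s)$ of $a(\theta_k)$ are bounded in $\ell_1$ and converge coordinatewise. This gives $c(\theta)<\infty$ and, since $(z_i)$ is weak\* null, the second limit. □

We can now describe all possible hierarchies.

**Theorem 4** *Let $X=\mathbb R^d$, let $Y$ be a separable nonreflexive Banach space, and let $\varepsilon\ge0$. Let $(S_\alpha)_{\alpha<\omega_1}$ be a family of subsets of $\mathbb R^d$. There is a problem with $\mu$ finite on $\mathbb R^d$ and $\partial^\alpha_\varepsilon\mu(0)=S_\alpha$ for all $\alpha<\omega_1$ if and only if*

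(a) *every $S_\alpha$ is convex and σ-compact (possibly empty);*

(b) *$\operatorname{cl}S_\alpha\subset S_{\alpha+1}$ for all $\alpha$, and $S_\lambda=\bigcup_{\alpha<\lambda}S_\alpha$ for all limit ordinals $\lambda$;*

(c) *$S:=\bigcup_\alpha S_\alpha$ is nonempty and bounded.*

*The sufficiency part holds for every nonreflexive $Y$. One can take $\varphi$ sublinear and $G$ constantly equal to a closed subspace, which is a hyperplane if $Y$ is separable. Moreover, one can arrange that $y=0$ is a solution for every parameter and that $\partial_\varepsilon\mu(0)=S$.*

*Proof* For countable $\alpha$, the set $\mathcal A^{(\alpha)}$ is convex and weak\* σ-compact. This gives (a), and (b) follows from Definition 1. By Remark 2, $S=\partial_\varepsilon\mu(0)$, which is nonempty and bounded because $\mu$ is finite and convex.

Conversely, assume (a)–(c) and use Section 2 with $Z=Y$.

*Construction.* For each member of a countable base of $\mathbb R^d$ that meets $S$, choose some $S_\alpha$ that meets it. If $\beta$ is the supremum of the chosen indices, then $S\subset\operatorname{cl}S_\beta\subset S_{\beta+1}$. So $S=S_{\beta+1}$ is compact.

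For every non-limit $\alpha\le\beta+1$, write $S_\alpha$ as a countable union of nonempty compact convex sets. For each of these sets take a labelled tree whose root $r$ has label $\alpha$, and call the set $K_r$. Let $F$ be the resulting forest and $L$ its set of leaves, and put $K_t:=K_r$ for $t\in F_r$. With $D$ as in Lemma 3, define
$$\varphi(x,y):=\sup_{(x^*,y^*)\in D}\big(\langle x^*,x\rangle+\langle y^*,y\rangle\big),\qquad G\equiv M.$$
Let $\rho:\mathbb R^d\times Y^*\to\mathbb R^d\times M^*$ be the restriction map and $A:=\rho(D)$. Since $\varphi^*=\delta_D$, we have $\mathcal A=\rho^{-1}(A)\times\mathbb R_+$.

*Lower estimate.* By induction on the label, Lemma 2(ii) and (∗) give $K_t\times\{a_t\}\subset A^{(b(t))}$ for all $t$. Applying this to the roots and using (b), we obtain
$$S_\alpha\times\{0\}\subset A^{(\alpha)}\qquad\text{for all }\alpha.\tag{7}$$
In particular, $\varphi(x,y)\ge\max_{p\in S}\langle p,x\rangle=\varphi(x,0)$ for $y\in M$. So $y=0$ is always a solution, $\mu$ is the support function of $S$, and $\partial_\varepsilon\mu(0)=S$. By (2),
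$$\partial^\alpha_\varepsilon\mu(0)=\{x^*\mid(x^*,0)\in A^{(\alpha)}\}.\tag{8}$$

*Upper estimate.* Let $U_\alpha$ be the set of all points
$$\Big(\sum_{r\text{ root}}\theta(F_r)p_r+(1-\theta(F))v,\ \ a(\theta)\Big),\tag{9}$$
where $\theta$ is a measure of mass at most $1$ concentrated on $\{b\le\alpha\}$, $c(\theta)<\infty$, $p_r\in K_r$ and $v\in S_\alpha$. The term with $v$ is omitted when $\theta(F)=1$.

Every point of $U_\alpha$ has a representation (9) in which $\theta$ vanishes on the roots. Indeed, a root $r$ charged by $\theta$ has $a_r=0$ and $p_r\in S_\alpha$, so its mass can be moved to the term with $v$. Here we use the fact that a bounded convex subset of $\mathbb R^d$ contains the countable convex combinations of its points, as follows by separation and induction on $d$.

Lemma 3 gives $A\subset U_0$. We claim that $U_\alpha^{(1)}\subset U_{\alpha+1}$. Since $M$ is separable, it suffices to consider a bounded weak\* convergent sequence in $U_\alpha$. Represent it by $\theta_k,p_{r,k},v_k$, with $\theta_k$ vanishing on the roots. By Lemma 2(i), $c(\theta_k)$ is bounded, so Lemma 5 provides a limit measure $\theta$.

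Along a further subsequence, $p_{r,k}\to p_r\in K_r$ for every $r$, and $v_k\to v\in\operatorname{cl}S_\alpha\subset S_{\alpha+1}$. If $S_\alpha=\emptyset$, all masses equal $1$ and no $v$ is needed. The limit of the sequence is the point (9) with these data, which proves the claim.

The sets $U_\alpha$ increase with $\alpha$, so induction gives $A^{(\alpha)}\subset U_\alpha$. Finally, let $(x^*,0)\in U_\alpha$ be represented with $\theta$ vanishing on the roots. Then $c(\theta)=0$, so $\theta=0$ and $x^*\in S_\alpha$. Together with (7) and (8), this completes the proof. □

**Example 2** Let $d=1$, $S_0:=\emptyset$, $S_k:=[0,1-1/k]$ for $k\in\mathbb N$, $S_\omega:=[0,1)$, and $S_\alpha:=[0,1]$ for $\alpha>\omega$. In every nonreflexive decision space we obtain a problem with $\mu(x)=\max\{x,0\}$ for which each additional limit reveals new subgradients at $0$. The subgradient $1$ first appears at level $\omega+1$.

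The same lemma supplies the limit ordinals, which are not covered by [20, Theorem 1.1].

**Proposition 1** *Let $Z$ be a nonreflexive Banach space and $\lambda$ a countable limit ordinal. There is a convex set $A\subset Z^*$ with $A^{(\lambda)}=Z^*$ and $A^{(\alpha)}\ne Z^*$ for all $\alpha<\lambda$.*

*Proof* By (2), it suffices to work in $M^*$. Take a labelled forest whose root labels form a strictly increasing sequence with supremum $\lambda$. Put $\kappa(\theta):=\frac12\sum_{r\text{ root}}\sqrt{j(r)}\,\theta(F_r)$. For $\alpha<\lambda$, let $V_\alpha$ be the convex set of all points $a(\theta)+v$, where $\theta$ is a probability on $\{b\le\alpha\}$, $c(\theta)<\infty$ and $\|v\|\le\kappa(\theta)$.

Only finitely many roots have label at most $\alpha$, and
$$\sum_{r\text{ root}}j(r)\,\theta(F_r\setminus\{r\})\le c(\theta).\tag{10}$$
So $\kappa(\theta)\le C_\alpha+c(\theta)/2$ for a constant $C_\alpha$, and
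$$\langle\xi,a(\theta)+v\rangle\ge c(\theta)/2-C_\alpha.$$
Thus $V_\alpha\ne M^*$, and $c(\theta_k)$ is bounded along any bounded sequence $a(\theta_k)+v_k$ in $V_\alpha$.

For such a sequence, apply Lemma 5 to the part of $\theta_k$ outside the roots, and let the finitely many root masses converge. Along a subsequence we obtain a probability $\theta$ on $\{b\le\alpha+1\}$ with $a(\theta_k)\to a(\theta)$. By (10), also $\kappa(\theta_k)\to\kappa(\theta)$. Hence $V_\alpha^{(1)}\subset V_{\alpha+1}$.

So $A:=V_0$ satisfies $A^{(\alpha)}\subset V_\alpha$ for $\alpha<\lambda$. As in (7), $A^{(b(r))}$ contains $\frac12\sqrt{j(r)}\,B$ for each root $r$. Therefore $A^{(\lambda)}=M^*$. □

## 5 Sequential Formulas of Arbitrary Form

The previous results leave open the possibility of a sequential formula of a different kind. We settle this question for separable $X$ and $Y$, which we assume throughout this section.

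A family of problems $(\varphi_\omega,G_\omega)$, indexed by a Polish space $\Omega$, is *Borel* if the maps $\omega\mapsto\operatorname{epi}\varphi_\omega$ and $\omega\mapsto\operatorname{gph}G_\omega$ are measurable. This means that, for each open set, the indices whose value meets it form a Borel set. Put
$$\mathcal V:=\{(\omega,x^*,\tau)\mid\mu_\omega(x)\ge\langle x^*,x\rangle-\tau\text{ for all }x\in X\},$$
$$\mathcal V^\alpha:=\{(\omega,x^*,\tau)\mid(x^*,0,\tau)\in\mathcal A_\omega^{(\alpha)}\}.$$
For $\tau=\langle x^*,\bar x\rangle-\mu_\omega(\bar x)+\varepsilon$, membership in $\mathcal V$ means $x^*\in\partial_\varepsilon\mu_\omega(\bar x)$, and membership in $\mathcal V^\alpha$ means $x^*\in\partial^\alpha_\varepsilon\mu_\omega(\bar x)$.

**Definition 4** A *sequential condition* for the family is a set
$$\mathcal S=\{(\omega,x^*,\tau)\mid(\omega,x^*,\tau,w)\in\mathcal B\text{ for some }w\in W\},$$
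where $W$ is a standard Borel space and $\mathcal B$ is a Borel set. In other words, $\mathcal S$ is analytic. The condition is *sufficient* if $\mathcal S\subset\mathcal V$, and it is a *sequential formula* if $\mathcal S=\mathcal V$.

**Remark 4** The variable $w$ may list countably many numbers and countably many points of $X$, $Y$, $X^*$ and $Y^*$. By the Kuratowski–Ryll-Nardzewski theorem [16, Sect. 12], the sets $\operatorname{epi}\varphi_\omega$ and $\operatorname{gph}G_\omega$ have dense sequences of Borel selections. Hence $\varphi_\omega$, $\delta_{\operatorname{gph}G_\omega}$ and their conjugates are jointly Borel functions of the index and the argument.

It follows that ε-subgradient and ε-normal inclusions for the data are Borel relations. So are norm convergence and weak\* convergence of sequences, the latter being boundedness together with convergence on a countable dense set. Definition 4 therefore covers limiting representations by sequences, and also every countable combination of such relations, including rates of convergence and averages.

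The next result shows that, for this purpose, iteration of the known limit is as strong as any sequential condition.

**Theorem 5** *Consider a Borel family of problems in separable Banach spaces.*

(i) *For each countable $\alpha$, the set $\mathcal V^\alpha$ is a sufficient sequential condition.*

(ii) *Every sufficient sequential condition is contained in $\mathcal V^\alpha$ for some countable $\alpha$.*

*Consequently, the family has a sequential formula if and only if $\mathcal V=\mathcal V^\alpha$ for some countable $\alpha$.*

*Proof* (i) By Remark 4, the set $\{(\omega,p)\mid p\in\mathcal A_\omega\}$ is analytic. A successor step asks for the existence of a convergent sequence, and a limit step is a countable union. So $\{(\omega,p)\mid p\in\mathcal A_\omega^{(\alpha)}\}$ is analytic for all countable $\alpha$. Sufficiency follows from (5).

(ii) We attach a rank to the classical proof of the Krein–Šmulian theorem. Let $H:=X\times Y\times\mathbb R$. For $k\ge0$, say that $\mathbf q=(q_0,\dots,q_{k-1})\in H^k$ *blocks* a set $C\subset H^*$ if

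- $\|q_i\|\le1/i$ for $1\le i<k$, and
- each $a\in C\cap kB$ satisfies $\langle a,q_i\rangle>1$ for some $i<k$.

Thus the empty sequence blocks $C$ exactly when $0\notin C$.

*Step 1. If $C$ is convex and $\mathbf q$ blocks $C^{(1)}$, then some extension $(\mathbf q,q_k)$ blocks $C$.* The set
$$K:=\{a\in\mathrm{cl}_{w^*}(C\cap(k+1)B)\mid\langle a,q_i\rangle\le1\text{ for all }i<k\}$$
is convex and weak\* compact. It lies in $C^{(1)}$, so it misses $kB$. Strict separation gives $q_k\in H$ with $k\|q_k\|\le1$ and $\langle a,q_k\rangle>1$ on $K$. If $K$ is empty, take $q_k=0$. This extension blocks $C$.

*Step 2. A well-founded relation.* Let $\mathcal S\subset\mathcal V$ be analytic. For $\sigma=(\omega,x^*,\tau)\in\mathcal S$, put $A_\sigma:=\mathcal A_\omega-(x^*,0,\tau)$. By (5), $0\in\mathrm{cl}_{w^*}A_\sigma$. Let $\mathcal N$ be the set of pairs $(\sigma,\mathbf q)$ such that $\sigma\in\mathcal S$ and $\mathbf q$ blocks $A_\sigma$. On $\mathcal N$, write $(\sigma,\mathbf q')\prec(\sigma,\mathbf q)$ when $\mathbf q'$ extends $\mathbf q$ by one term.

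An infinite descending chain would give a null sequence $(q_i)$ with $\sup_i\langle a,q_i\rangle>1$ for all $a\in A_\sigma$. The map $a\mapsto(\langle a,q_i\rangle)_i$ would then send $A_\sigma$ to a convex subset of $c_0$ that misses the unit ball. By separation, some $(\theta_i)\in\ell_1$ would satisfy $\langle a,\sum_i\theta_iq_i\rangle\ge1$ for all $a\in A_\sigma$. This contradicts $0\in\mathrm{cl}_{w^*}A_\sigma$, so $\prec$ is well-founded.

*Step 3. The relation is analytic.* Fix $k$ and $n$. Consider all tuples $(\omega,x^*,\tau,\mathbf q,p_1,p_2)$ such that $\mathbf q\in H^k$,
$$p_1\in\operatorname{epi}\varphi_\omega^*\cap nB,\qquad p_2\in\operatorname{epi}\delta_{\operatorname{gph}G_\omega}^*\cap nB,$$
and the point $a:=p_1+p_2-(x^*,0,\tau)$ satisfies $\|a\|\le k$ and $\langle a,q_i\rangle\le1$ for all $i<k$.

These tuples form a Borel set with compact sections in the compact metrizable space $nB\times nB$. By (D4), its projection along $(p_1,p_2)$ is Borel. The union of these projections over $n$ is the set on which the second requirement for blocking fails. So blocking is a Borel relation, and $\mathcal N$ and $\prec$ are analytic. By (D5), all ranks in $(\mathcal N,\prec)$ are smaller than some countable $\alpha_0$.

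*Step 4. Conclusion.* If $\mathbf q$ blocks $A_\sigma^{(\alpha)}$, then $(\sigma,\mathbf q)$ has rank at least $\alpha$. This follows by induction on $\alpha$. Step 1 handles successor ordinals, and at a limit ordinal $\mathbf q$ blocks all the earlier derived sets.

Hence the empty sequence cannot block $A_\sigma^{(\alpha_0)}$. That is, $0\in A_\sigma^{(\alpha_0)}$ for every $\sigma\in\mathcal S$, which means $\mathcal S\subset\mathcal V^{\alpha_0}$. □

We now answer the question raised in the introduction.

**Theorem 6** *For separable Banach spaces $X$ and $Y$, the following are equivalent.*

(i) *$X$ and $Y$ are reflexive.*

(ii) *$\mathcal V=\mathcal V^1$ for every Borel family of problems.*

(iii) *Every Borel family of problems has a sequential formula.*

*Moreover, if $X=\mathbb R$ and $Y$ is nonreflexive, there is a Borel family with the following properties:*

- *$\Omega$ is compact, and the constraint is one fixed scalar linear equation in $y$;*
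- *$y=0$ solves every problem at $x=0$, with optimal value $0$;*
- *each $\mu_\omega$ is either $x\mapsto\max\{x,0\}$ or $x\mapsto x$;*
- *for every $\varepsilon\ge0$, the set $\{\omega\mid0\in\partial_\varepsilon\mu_\omega(0)\}$ is not analytic.*

*Proof* Under (i), the closure in (5) is a norm closure, which gives (ii). Theorem 5(i) shows that (ii) implies (iii).

For the remaining assertions, let $Z$ be separable and nonreflexive, so that $M=\ker e^*$. Let $F$ be the tree of all finite sequences in $\mathbb N$, rooted at the empty sequence. Let $\Omega$ be the compact space of nonempty sets $T\subset F$ that are stable under taking initial segments. For $T\in\Omega$, put
$$L(T):=\{t\in F\mid\text{no }t'\in T\text{ of the same length satisfies }t'\le t\text{ coordinatewise}\}.$$
For fixed $t$, the condition $t\in L(T)$ involves finitely many nodes, so it defines a clopen subset of $\Omega$. With the convention $f_\emptyset=-\infty$ in (4), we claim that
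$$\inf_{y\in M}f_{L(T)}(y)=\begin{cases}0&\text{if $T$ has no branch},\\-\infty&\text{otherwise}.\end{cases}\tag{11}$$

Suppose that $T$ has no branch. If a branch $(n_1,n_2,\dots)$ of $F$ missed $L(T)$, the nodes of $T$ lying coordinatewise below it would form an infinite, finitely branching tree. König's lemma would then give a branch of $T$. So $L(T)$ meets every branch of $F$. Lemma 2(iii) and $f_{L(T)}(0)=0$ give the first case.

Suppose that $T$ has a branch $(n_1,n_2,\dots)$, and let
$$E:=\{(s_1,\dots,s_i)\in F\mid i\ge1,\ s_i<n_i\}.$$
Every node has finitely many children in $E$, and every $t\in L(T)$ has an initial segment in $E$. Lemma 2(iv) gives $y\in M$ with $f_{L(T)}(-ky)\le-k$ for all $k$. This proves (11).

If (i) fails, take $Z=X\times Y$, $\varphi_T:=\max\{-1,f_{L(T)}\}$ and $\operatorname{gph}G_T:=M$. We check that this family is Borel. The function $\varphi_T$ is finite, hence continuous, on an open half-space. So its epigraph is the closure of its interior. The epigraph therefore meets an open set exactly when it contains a point of a fixed countable dense subset of that set. For each point, the trees $T$ whose epigraph contains it form a closed set, and measurability follows.

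By (11), $(T,0,0)\in\mathcal V$ exactly when $T$ has no branch. By (D3), $\mathcal V$ is not analytic, so (iii) fails.

For the last statement, take $Z=Y$, $\varphi_T(x,y):=\max\{x,f_{L(T)}(y)\}$ and $G_T\equiv M$. The same argument shows that the family is Borel, and $\varphi_T(0,0)=0$. By (11), $\mu_T(x)=\max\{x,0\}$ if $T$ has no branch, and $\mu_T(x)=x$ otherwise. The set $\partial_\varepsilon\mu_T(0)$ is $[0,1]$ in the first case and $\{1\}$ in the second, so (D3) applies again. □

The obstruction does not depend on nonsmooth or extended-valued data.

**Corollary 1** *Let $Y$ be a separable nonreflexive Banach space. There are $e^*\in Y^*$, a compact metrizable space $\Omega$ and convex functions $g_\omega:Y\to\mathbb R$, $\omega\in\Omega$, with the following properties.*

(i) *Each $g_\omega$ vanishes at $0$ and has a 2-Lipschitz Fréchet derivative.*

(ii) *The functions $g_\omega$ and their derivatives depend continuously on $\omega$, uniformly on bounded sets.*

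(iii) *The set of $\omega$ for which $0$ solves $\min\{\langle e^*,y\rangle\mid g_\omega(y)\le0\}$ is not analytic.*

*Proof* In the previous proof take $Z=Y$, and put
$$g_T(y):=\sum_{t\in L(T)}2^{-j(t)}\,\frac{\max\{0,\langle\tilde a_t-e^*,y\rangle\}^2}{\|\tilde a_t-e^*\|^2}.$$
The term indexed by $t$ has a $2^{1-j(t)}$-Lipschitz derivative that vanishes at $0$, and it is present for a clopen set of trees. This gives (i) and (ii).

A point $m+ve$, with $m\in M$ and $v\in\mathbb R$, has objective value $v$. It is feasible exactly when $f_{L(T)}(m)\le v$. By (11), $0$ is optimal exactly when $T$ has no branch, and (D3) gives (iii). □

Thus, for these smooth convex programs, no condition that asks for sequences of points and multipliers satisfying Borel relations is both necessary and sufficient for optimality.

## 6 Conclusions

The nets in the qualification-free formulas of [1] can be replaced by sequences for all problems exactly when the spaces are reflexive. For an individual problem in separable spaces, Theorem 1 gives the exact condition under which one sequential limit works. Theorem 3 provides a broad class of such problems with a nonreflexive parameter space.

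In separable spaces, every subgradient is reached after countably many iterated limits. These iterations subsume every sufficient sequential condition in the sense of Definition 4. In each nonreflexive decision space, however, the number of iterations has no countable bound, and all chains allowed by Theorem 4 occur. If that space is separable, no sequential formula of any form covers all Borel families of problems.
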